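\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hspace*{\fill}\rule{1.8mm}{2.5mm}\medskip}

\begin{document}

\title{\textbf{A Corrected Fixed Point Theorem, with a Short Proof, for
Randomized Load Balancing Models with Phase-Type Service Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Li, Lui and Wang on supermarket
models with phase-type (PH) service times, which says that their vector
equations have a unique fixed point with an explicit doubly exponential form.
The theorem cannot be proved as stated, because the explicit form is false,
already for two-stage Erlang service. We first prove, in a few lines of linear
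algebra, that there is at most one nonnegative fixed point, and we find the
exact condition under which the explicit form is correct. Then we show that,
for every irreducible PH representation, traffic intensity $\rho<1$ and
$d\geq2$ choices, a nonnegative fixed point exists and decays doubly
exponentially. Finally, since those vector equations do not in general describe
the queueing system, we prove existence, uniqueness and doubly exponential
decay, under the same assumptions, for the fixed point with vanishing tail of
the standard mean-field equations.
\end{abstract}

\section{Introduction}

A dispatcher in a large server farm can seldom afford to inspect every queue.
In the \emph{supermarket model} it inspects $d$ queues at random and sends the
arriving job to the shortest of them. For exponential service times, $d\geq2$
and traffic intensity $\rho<1$, Vvedenskaya, Dobrushin and Karpelevich
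\cite{VDK} and Mitzenmacher \cite{Mit} found that the limiting fraction of
queues holding $k$ or more jobs is $\rho^{(d^{k}-1)/(d-1)}$. Since real
workloads are often far from exponential, one would like a similar result for
PH service times.

Li, Lui and Wang \cite{LLW} proposed a system of vector equations for the PH
case, built from Hadamard powers. Their Theorem 1 asserts that the fixed point
is unique and gives a closed form for it. Li and Lui \cite{LL10} reported two
different closed forms for the same system, and Li \cite{Li} listed existence
and uniqueness as unresolved for systems of this kind. Later work uses a
different arrival term; see Li and Lui \cite{LL14}, Aghajani and Ramanan
\cite{AR17} for the limit theorem with general service times, and Van Houdt
\cite{VH} for global attraction with hyper-exponential service times. Bramson,
Lu and Prabhakar \cite{BLP,BLP2} studied the equilibrium through a single queue
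with state-dependent arrival rates. For the equations of \cite{AR17}, Agarwal
and Ramanan \cite{AR20} proved that an invariant state with vanishing tail
exists, that it is unique when $d=2$, and that it decays doubly exponentially
under a tail condition on the service time.

Our aim is a simple proof of Theorem 1 of \cite{LLW}. No proof of the full
statement is possible, as Example one below shows, and so we prove the
following corrected version. The uniqueness assertion, for which \cite{LLW}
gives no argument, is true. The closed form is true if and only if
$\omega^{\odot d}=\theta\alpha$, in the notation of Section 2. Each of these
facts comes from a single identity. When the closed form fails, a nonnegative
fixed point still exists for $\rho<1$, and it still decays doubly exponentially
for $d\geq2$. No result of the papers above is used in the proofs.

The paper proceeds as follows. Section 2 recalls the model and the statement in
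question. Section 3 proves the corrected theorem. Section 4 applies the same
method to the standard mean-field equations. Section 5 works out three exact
examples, and Section 6 concludes.

\section{Supermarket Model}

In this section, we fix notation and state the equations and the claim of
\cite{LLW}.

There are $n$ first-come-first-served servers, fed by a Poisson stream of rate
$n\lambda$ with $\lambda>0$. A customer samples $d\geq1$ servers independently
and uniformly and joins a shortest sampled queue, with ties broken at random.
Service times have an irreducible PH representation $(\alpha,T)$ of order $m$.
That is, $\alpha$ is a probability row vector, $T$ is the subgenerator of a
Markov chain on $m$ transient phases, and $T+T^{0}\alpha$ is irreducible, where
$e$ is the column of ones and $T^{0}=-Te$. Put
\[
r=(-T)^{-1}e,\qquad 1/\mu=\alpha r,\qquad \omega=\mu\alpha(-T)^{-1},\qquad
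\rho=\lambda/\mu .
\]
We assume $\rho<1$ throughout. The entry $r_{i}>0$ is the mean remaining
service time in phase $i$, and $r_{\min}$, $r_{\max}$ are the extreme entries
of $r$. We have
\[
\omega e=1,\qquad \omega T=-\mu\alpha,\qquad \omega T^{0}=\mu,
\]
so $\omega$ is the stationary vector of $T+T^{0}\alpha$ and all its entries are
positive. Inequalities between vectors are entrywise, $x^{\odot d}$ is the
entrywise $d$th power of $x$, and $\theta=\omega^{\odot d}e$. With $0^{0}=1$,
we also write
\[
h(u,v)=\lambda\sum_{j=0}^{d-1}u^{j}v^{d-1-j},\qquad\text{so that}\qquad
(u-v)h(u,v)=\lambda(u^{d}-v^{d}).
\]

Let $\pi_{0}=1$. Given row vectors $\pi_{1},\pi_{2},\ldots$ of size $m$, set
$b_{0}=\lambda\alpha$ and $b_{k}=\lambda\pi_{k}^{\odot d}$ for $k\geq1$.
Equations (4)--(6) of \cite{LLW} are
\begin{equation}
\pi_{1}T^{0}=\lambda, \label{H0}
\end{equation}
\begin{equation}
b_{k-1}-b_{k}+\pi_{k}T+\pi_{k+1}T^{0}\alpha=0,\qquad k\geq1. \label{H}
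\end{equation}
By a \emph{fixed point} we mean a nonnegative solution of (\ref{H0}) and
(\ref{H}). In \cite{LLW} a fixed point is introduced as the long-time limit of
a system of differential equations, and any such limit solves (\ref{H0}) and
(\ref{H}). Hence our uniqueness statement and our counterexample apply to that
definition too.

Theorem 1 of \cite{LLW} asserts that the fixed point is unique and equals
\begin{equation}
\pi_{k}=c_{k}\,\omega,\qquad
c_{k}=\theta^{1+d+\cdots+d^{k-2}}\rho^{1+d+\cdots+d^{k-1}},\qquad k\geq1.
\label{closed}
\end{equation}
In other words, $c_{1}=\rho$ and $c_{k+1}=\rho\theta c_{k}^{d}$.

\section{A Matrix-Analytic Solution}

In this section, we solve (\ref{H0}) and (\ref{H}) one level at a time.

For a nonnegative diagonal matrix $D=\diag(D_{1},\ldots,D_{m})$, let
\[
A(D)=-T+D(I-e\alpha).
\]
Then $A(D)e=T^{0}$, and $-A(D)$ is the subgenerator of a service that is
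restarted according to $\alpha$ at rate $D_{i}$ while in phase $i$. Restarts
remove no transition, so absorption can still be reached from every phase.
Therefore
\begin{equation}
A(D)\text{ is invertible and }
A(D)^{-1}=\int_{0}^{\infty}\exp\{-tA(D)\}\,dt\geq0. \label{inv}
\end{equation}
The case $D=\lambda I$ is classical: $\lambda A(\lambda I)^{-1}$ is the rate
matrix of the M/PH/1 queue in Neuts \cite{Neu}.

Multiplying (\ref{H}) by $e$ shows that $\pi_{k+1}T^{0}-b_{k}e$ is the same for
all $k\geq0$, and by (\ref{H0}) it is zero. Replacing $\pi_{k+1}T^{0}$ by
$b_{k}e$ in (\ref{H}), we get
\begin{equation}
F(\pi_{k})=b_{k-1}\quad(k\geq1),\qquad\text{where}\quad
F(x)=-xT+\lambda x^{\odot d}(I-e\alpha). \label{level}
\end{equation}
Conversely, multiplying (\ref{level}) by $e$ gives $\pi_{k}T^{0}=b_{k-1}e$ for
all $k\geq1$, and we recover (\ref{H0}) and (\ref{H}). So the fixed points are
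exactly the nonnegative solutions of (\ref{level}). This leads to the corrected
theorem.

\begin{The}
\label{T1}Let $d\geq1$. There is at most one fixed point. The sequence
(\ref{closed}) is a fixed point if and only if
\begin{equation}
\omega^{\odot d}=\theta\alpha. \label{cond}
\end{equation}
\end{The}

\pf For $x,y\geq0$ we have
\[
F(x)-F(y)=(x-y)A(D),\qquad D_{i}=h(x_{i},y_{i})\geq0 .
\]
By (\ref{inv}), $F$ is injective on nonnegative vectors. Hence (\ref{level})
determines $\pi_{1},\pi_{2},\ldots$ in turn. Next, for any scalar $c$,
\[
F(c\,\omega)=\mu c\,\alpha+\lambda c^{d}(\omega^{\odot d}-\theta\alpha).
\]
Thus the first equation, $F(\rho\omega)=\lambda\alpha$, is equivalent to
(\ref{cond}). Under (\ref{cond}) the others hold as well, because
$F(c_{k+1}\omega)=\mu c_{k+1}\alpha=\lambda c_{k}^{d}\theta\alpha
=\lambda(c_{k}\omega)^{\odot d}$. \epf

\begin{Rem}
The argument in \cite{LLW} checks (\ref{H}) only after multiplication by $e$,
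and it passes from the value of the scalar $\pi_{k}T^{0}$ to the conclusion
that $\pi_{k}$ is a multiple of $\omega$. The discrepancy
$\omega^{\odot d}-\theta\alpha$ has entries summing to zero, so that check
cannot detect it. Theorem \ref{T1} also shows that the two closed forms in
Section 4 of \cite{LL10} cannot both be fixed points when they differ.
\end{Rem}

Theorem \ref{T1} proves the assertion of \cite{LLW} in every case in which it
is true. We now show that existence and doubly exponential decay do not need
(\ref{cond}). Multiplying by $r$ gives the following balance of work:
\begin{equation}
xA(D)=b\quad\Longrightarrow\quad xe+xDr=br+\frac{1}{\mu}\,xDe. \label{work}
\end{equation}
Multiplying instead by a truncation of $r$, a familiar device in the potential
theory of Markov chains, bounds the individual entries of $x$.

\begin{Pro}
\label{P1}If $b\geq0$ and $br\leq1$, then $F(x)=b$ has a solution in
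$[0,br]^{m}$.
\end{Pro}

\pf Let $0\leq D_{j}\leq\lambda$ for all $j$, and let $x=bA(D)^{-1}\geq0$. Fix
$i$, define the column $g$ by $g_{j}=\min(r_{j},r_{i})$, and consider
\[
(A(D)g)_{j}=(-Tg)_{j}+D_{j}(g_{j}-\alpha g).
\]
If $r_{j}\geq r_{i}$, then $g_{j}$ is a largest entry of $g$, so both terms are
nonnegative. If $r_{j}\leq r_{i}$, then $g\leq r$ with equality at $j$, so the
first term is at least $(-Tr)_{j}=1$ and the second is at least
$-\lambda\alpha r=-\rho$. Hence $A(D)g\geq0$. Both cases apply to $j=i$, which
gives $(A(D)g)_{i}\geq1$. Therefore
\[
x_{i}\leq xA(D)g=bg\leq br .
\]
It follows that the continuous map
$y\mapsto bA\big(\lambda\diag(y_{1}^{d-1},\ldots,y_{m}^{d-1})\big)^{-1}$ sends
$[0,br]^{m}$ into itself. By Brouwer's theorem it leaves some point $x$
unchanged, and then $F(x)=b$. \epf

\begin{The}
\label{T2}For $d\geq1$ and $\rho<1$ there is exactly one fixed point. The
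entries of $\pi_{k}$, $k\geq1$, are at most $\rho$, and
$\sum_{k\geq1}\pi_{k}e\leq\rho/(1-\rho)$. If $d\geq2$, there are constants
$\gamma\in(0,1)$ and $C\geq1$, depending on $\lambda,\alpha,T,d$, such that
\begin{equation}
C^{-1}\gamma^{d^{k}}\leq\pi_{k}e\leq C\gamma^{d^{k}},\qquad k\geq1.
\label{tail}
\end{equation}
\end{The}

\pf We have $b_{0}r=\rho$. If $b_{k-1}r\leq\rho$, Proposition \ref{P1} gives
$\pi_{k}\in[0,\rho]^{m}$ with $F(\pi_{k})=b_{k-1}$. Write $s_{k}=\pi_{k}e$, and
apply (\ref{work}) with $x=\pi_{k}$ and $D_{j}=\lambda x_{j}^{d-1}$, so that
$xD=b_{k}$. Since $b_{k}e\leq\lambda s_{k}$, we obtain
\begin{equation}
(1-\rho)s_{k}+b_{k}r\leq b_{k-1}r. \label{drift}
\end{equation}
So $b_{k}r\leq\rho$ and the construction continues. The resulting fixed point
is unique by Theorem \ref{T1}, and summing (\ref{drift}) gives
$\sum_{k}s_{k}\leq\rho/(1-\rho)$.

Let $d\geq2$, and let $\tau$ be the largest entry of $T^{0}$. From
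(\ref{drift}) and $\pi_{k+1}T^{0}=b_{k}e$ we get
\[
(1-\rho)s_{k+1}\leq b_{k}r\leq\lambda r_{\max}s_{k}^{d},\qquad
\tau s_{k+1}\geq b_{k}e\geq\lambda m^{1-d}s_{k}^{d}.
\]
As $s_{1}>0$ by (\ref{H0}), all $s_{k}$ are positive, and
$|\log s_{k+1}-d\log s_{k}|\leq L$ for a constant $L$. Thus the $k$th increment
of the sequence $d^{-k}\log s_{k}$ is at most $Ld^{-k-1}$ in absolute value.
This sequence therefore has a finite limit $\log\gamma$, and
$|\log s_{k}-d^{k}\log\gamma|\leq L/(d-1)$. Finally, $\gamma<1$ because
$s_{k}\to0$. \epf

\section{The fixed point of the mean-field equations}

In this section, we read the claim of \cite{LLW} as a statement about the
standard mean-field equations of the model, and we settle it in that form too.

Let the $i$th entry of $\sigma_{k}$ be the fraction of servers that hold $k$ or
more customers and are in phase $i$. Put $u_{k}=\sigma_{k}e$ and
$p_{k}=\sigma_{k}-\sigma_{k+1}$. All $d$ sampled servers hold $k$ or more
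customers with probability $u_{k}^{d}$. The expression $\sigma_{k}^{\odot d}e$
behind (\ref{H}) requires in addition that they share one phase. Since routing
ignores phases, the arrival flows to queues of length $0$ and of length
$k\geq1$ are in fact
\[
\beta_{0}=\lambda(1-u_{1}^{d})\alpha,\qquad
\beta_{k}=h(u_{k},u_{k+1})\,p_{k},
\]
as in Equation (2.8) of \cite{AR20}. The stationary equations are
\begin{equation}
E_{k}:=\beta_{k-1}+\sigma_{k}T+\sigma_{k+1}T^{0}\alpha=0,\qquad k\geq1.
\label{M}
\end{equation}
We call $\sigma$ \emph{admissible} if $u_{1}\leq1$,
$\sigma_{1}\geq\sigma_{2}\geq\cdots$ and $\sigma_{k}\to0$.

These equations also separate into levels. Indeed,
\[
E_{k}e=\beta_{k-1}e-p_{k}T^{0},\qquad
E_{k}-E_{k+1}=\beta_{k-1}-\beta_{k}+p_{k}T+p_{k+1}T^{0}\alpha,
\]
so (\ref{M}) implies
\begin{equation}
p_{k}\,A\big(h(u_{k},u_{k+1})I\big)=\beta_{k-1},\qquad k\geq1. \label{ML}
\end{equation}
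Conversely, (\ref{ML}) gives $p_{k}T^{0}=\beta_{k-1}e$ and then $E_{k}=E_{k+1}$
for all $k$. For admissible $\sigma$ we have $E_{k}\to0$, so (\ref{M}) and
(\ref{ML}) are equivalent.

Since $\beta_{k}e=\lambda(u_{k}^{d}-u_{k+1}^{d})$, applying (\ref{work}) to the
$k$th equation in (\ref{ML}) gives
\begin{equation}
J_{k+1}=J_{k},\qquad\text{where}\quad J_{k}=u_{k}-\rho u_{k}^{d}-\beta_{k-1}r.
\label{J}
\end{equation}
Here $J_{1}=u_{1}-\rho$. An admissible solution has $J_{k}\to0$, and hence it
has $u_{1}=\rho$ and $J_{k}=0$ for all $k$.

\begin{The}
\label{T3}For $d\geq2$ and $\rho<1$, the system (\ref{M}) has exactly one
admissible solution. It satisfies $\sigma_{1}=\rho\omega$ and
\begin{equation}
\lambda r_{\min}u_{k}^{d}\leq u_{k+1}\leq\lambda r_{\max}u_{k}^{d},\qquad
k\geq1, \label{sand}
\end{equation}
and $u_{k}$ obeys two-sided bounds of the form (\ref{tail}). The solution
equals $(c_{k}\omega)_{k\geq1}$ if and only if $m=1$.
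\end{The}

\pf Suppose that $u=u_{k}\in(0,1)$ and $\beta=\beta_{k-1}\geq0$ are known and
that $J_{k}=0$. Then $\beta\neq0$, so $q(z)=\beta A(zI)^{-1}e$ is positive and
continuous for $z\geq0$. Solving the $k$th equation in (\ref{ML}) amounts to
finding $v=u_{k+1}\in[0,u]$ with
\begin{equation}
u-v=q(z),\qquad z=h(u,v), \label{scalar}
\end{equation}
and setting $p_{k}=\beta A(zI)^{-1}$. At $v=u$ we have $u-v<q(z)$. At $v=0$ we
have $z=\lambda u^{d-1}>0$, and (\ref{work}) gives
\[
(1-\rho u^{d-1})\,q(z)<\beta r=(1-\rho u^{d-1})\,u,
\]
so $u-v>q(z)$. Thus (\ref{scalar}) has a root in $(0,u)$.

To see that there is no other root, let $f(z)=(zI-T)^{-1}T^{0}$. Its entries
are Laplace transforms of remaining service times, so they lie in $(0,1]$ and
decrease in $z$. The vector $x=\beta A(zI)^{-1}$ satisfies $xT^{0}=\beta e$ and
$x(zI-T)=\beta+zq(z)\alpha$. Multiplying the latter by $f(z)$ yields
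\begin{equation}
zq(z)=\frac{\beta\,(e-f(z))}{\alpha f(z)}, \label{LT}
\end{equation}
which is nondecreasing in $z$. A root of (\ref{scalar}) satisfies
$\lambda(u^{d}-v^{d})=zq(z)$ with $z=h(u,v)$. The left side is strictly
decreasing in $v$ and the right side is nondecreasing, so the root is unique.

Start from the forced value $u_{1}=\rho$, for which $J_{1}=0$. By (\ref{J}) the
step above can be repeated indefinitely, and it determines all $u_{k}$ and
$p_{k}\geq0$. This proves uniqueness. The numbers $u_{k}$ so constructed
decrease to a limit $u_{\infty}<1$, and hence $\beta_{k}\to0$. Then $J_{k}=0$
gives $u_{\infty}=\rho u_{\infty}^{d}$, that is, $u_{\infty}=0$. Therefore
$\sigma_{k}=\sum_{j\geq k}p_{j}$ has $\sigma_{k}e=u_{k}$ and is an admissible
solution.

By $E_{1}=0$, the vector $\sigma_{1}T$ is a multiple of $\alpha$, so
$\sigma_{1}=u_{1}\omega=\rho\omega$. Next, $J_{k+1}=0$ reads
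\[
u_{k+1}=(\lambda u_{k+1}^{d}\alpha+\beta_{k})\,r,
\]
and the vector in parentheses is nonnegative with sum $\lambda u_{k}^{d}$. This
is (\ref{sand}). It bounds $|\log u_{k+1}-d\log u_{k}|$, so (\ref{tail})
follows for $u_{k}$ as in Theorem \ref{T2}.

Finally, substituting $\sigma_{k}=c_{k}\omega$ gives
$E_{1}=\lambda\rho^{d}(\theta-1)\alpha$. This is nonzero for $m\geq2$, because
then $\theta<1$. For $m=1$ we have $\theta=1$, and (\ref{sand}) becomes
$u_{k+1}=\rho u_{k}^{d}$, so $u_{k}=c_{k}$. \epf

\begin{Rem}
The closest earlier result to Theorem \ref{T3} is that of Agarwal and Ramanan
\cite{AR20}, who also reduce the problem to one scalar equation per level. They
treat much more general service times, and they obtain existence (Theorem 3.3),
a doubly exponential upper bound (Theorem 3.7) and uniqueness for $d=2$
(Proposition 4.2). For PH service times, the proof above gives uniqueness for
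every $d\geq2$ and matching tail bounds. Reading (\ref{ML}) as a single queue
with state-dependent arrival rates follows \cite{BLP}, and transform relations
such as (\ref{LT}) are familiar for those queues; see Kerner \cite{Ker}.
\end{Rem}

\section{Numerical examples}

In this section, we give three examples whose values are exact and can be
checked by hand.

\medskip\noindent\textbf{Example one} (Erlang Distribution) Let $d=2$,
$\lambda=1$,
\[
\alpha=(1,0),\qquad T=\begin{pmatrix}-4&4\\0&-4\end{pmatrix}.
\]
This is case (a) of the first example in \cite{LLW}, with $\eta=4$. Here
$\rho=\theta=1/2$ and $\omega=(1/2,1/2)$, so (\ref{closed}) claims that
$\pi_{1}=(1/4,1/4)$ and $\pi_{2}=(1/32,1/32)$. With these values the left side
of (\ref{H}) for $k=1$ is
\[
(1,0)-\left(\tfrac1{16},\tfrac1{16}\right)+(-1,0)+\left(\tfrac18,0\right)
=\left(\tfrac1{16},-\tfrac1{16}\right)\neq0 .
\]
Hence Theorem 1 of \cite{LLW} is false. The fixed point actually begins with
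$\pi_{1}=(17/64,1/4)$. For the mean-field equations, (\ref{scalar}) and
(\ref{LT}) at $k=1$ give $268v^{2}+108v-13=0$. Thus $u_{2}=13/134$, whereas
$c_{2}=1/16$.

\medskip\noindent\textbf{Example two} (Hyper-Exponential Distribution) Let
$d=2$, $\lambda=1$, $\alpha=(1/5,4/5)$ and $T=\diag(-1,-2)$. Then $\rho=3/5$,
$\omega=(1/3,2/3)$ and $\theta=5/9$, so (\ref{cond}) holds although the service
time is not exponential. By Theorem \ref{T1}, the unique fixed point of
(\ref{H0}) and (\ref{H}) is $\pi_{k}=5^{-2^{k-1}}(1,2)$.

\medskip\noindent\textbf{Example three} (Exponential Distribution) Let
$d\geq2$, $T=-\mu I$ and $\alpha=(1/m,\ldots,1/m)$. For every $m$ this
represents the same exponential distribution. Condition (\ref{cond}) holds with
$\theta=m^{1-d}$, so $\pi_{2}e=m^{1-d}\rho^{d+1}$ depends on the
representation. Thus (\ref{H}) need not describe the queueing system even when
(\ref{closed}) solves it. In contrast, (\ref{sand}) gives the classical value
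$u_{k}=\rho^{(d^{k}-1)/(d-1)}$ for every $m$.

\section{Concluding remarks}

In this paper, we have derived a corrected form of the main theorem of
\cite{LLW} from the invertibility of the matrices $A(D)$. The closed form
solves the equations of \cite{LLW} exactly when
$\omega^{\odot d}=\theta\alpha$. For $\rho<1$ and $d\geq2$, existence,
uniqueness and doubly exponential decay hold for every irreducible PH
representation, both for nonnegative solutions of those equations and for
admissible solutions of the mean-field equations. All of these results concern
stationary equations. We make no claim about convergence in time, or about
convergence of the stationary distributions as $n\to\infty$.

\end{document}
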